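# Capacity of the Top-$k$ Multiclass SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may guess $k$ times fits its training set more easily. We ask how many random labels a linear top-$k$ SVM with $m$ classes and $d$ features can fit with zero loss on the most favorable inputs. For $k=o(m)$ and $d\gg\log m$, the answer is $(\frac12+o(1))md$, both for the top-$k$ hinge loss and for the top-$k$ error. To first order, the extra guesses add nothing. Already for $k=1$, this halves the upper bound given by Cover's theorem. For arbitrary $k$ and large $d$, we find the capacity of three standard top-$k$ losses up to absolute constants, and show that convexity costs a factor $\Theta(m/(m-k))$.

## 1 Introduction

Lapin, Hein and Schiele [1] compare three losses for classification with $k$ guesses: a nonconvex margin loss $\psi_k$, their top-$k$ hinge loss $\phi_k$, and a ranking based loss $\tilde\phi_k$. These satisfy $\psi_k\le\phi_k\le\tilde\phi_k$, and a smaller loss leaves the learner more freedom.

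How much noise can this freedom absorb? Does zero top-5 loss say less about the data than zero top-1 loss? For two classes, the classical answer to such questions is Cover's theorem [2]: a linear classifier with $d$ features fits $2d$ random labels. We study the corresponding capacity $N$ of each top-$k$ loss.

We first treat the usual regime, where $k$ is small compared to $m$. There we prove that all three capacities equal
$$\left(\tfrac12+o(1)\right)md .$$
The key step is a sharp count: linear classifiers with $m$ classes produce only $m^{(1/2+o(1))md}$ labelings of $O(md)$ points.

The losses separate when $k$ approaches $m$. With $\rho=m/(m-k)$, we show for all $1\le k<m$ and large $d$ that
$$N(\tilde\phi_k)=\Theta(md),\qquad N(\phi_k)=\Theta\big(md\ln(e\rho)\big),\qquad N(\psi_k)=\Theta\big(md\,\rho\ln(e\rho)\big).$$
In the last formula, the constant tends to $\frac12$ both as $k/m\to0$ and as $k/m\to1$. No symmetric convex upper bound on the top-$k$ error has larger capacity than $\phi_k$.

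## 2 Capacity in Multiclass Classification

Let $x_1,\dots,x_n\in\mathbb R^d$ have labels $y_i\in[m]$. A matrix $W\in\mathbb R^{d\times m}$ assigns the scores $u=W^\top x$. We write $u_{[j]}$ for the $j$-th largest score and $u^{\setminus y}$ for $u$ without its $y$-th coordinate. Throughout, $1\le k<m$, $q=m-k$ and $\rho=m/q$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Three Top-$k$ Losses

With $v_j=1+u^{\setminus y}_{[j]}-u_y$, the losses are
$$\psi_k=[v_k]_+,\qquad \phi_k=\Big[\frac1k\sum_{j\le k}v_j\Big]_+,\qquad \tilde\phi_k=\frac1k\sum_{j\le k}[v_j]_+ .$$
The last one belongs to the family of Usunier et al. [3]. For $k=1$, each gives the multiclass SVM [4].

A loss **fits** the data if it vanishes on every example for some $W$. Since $W$ can be rescaled, fitting amounts to the following strict inequality on every example:
$$\psi_k:\ u_y>u_{[k+1]},\qquad \phi_k:\ u_y>\tau(u):=\frac1{k+1}\sum_{j\le k+1}u_{[j]},\qquad \tilde\phi_k:\ u_y>u_{[2]} .\tag{1}$$
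For $\phi_k$, we used that $u_y$ exceeds the mean of the $k$ largest other scores exactly when it exceeds the mean of the $k+1$ largest scores.

We sort without the ground truth coordinate, as in [5]. The formula printed in [1] keeps that coordinate. For $k\ge2$, this replaces $k$ by $k-1$ in the condition for $\phi_k$, which affects none of our theorems.

An elementary symmetrization shows that the middle condition in (1) is the weakest one available to a symmetric convex loss.

**Proposition 1.** *Let $\ell(y,u)\ge0$ be convex in $u$ and invariant under permutations of the coordinates other than $y$. Suppose it vanishes only if $u_y>u_{[k+1]}$. Then it vanishes only if $u_y>\tau(u)$.*

*Proof.* Let $\ell(y,u)=0$. Average $u$ over all permutations of its $k$ largest wrong coordinates. The loss remains zero, and these $k$ coordinates now equal their mean. This mean must therefore be smaller than $u_y$. ∎

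**Definition 1.** Let the labels be independent and uniform in $[m]$. The *capacity* $N(\ell)$ is the largest $n$ for which there are inputs $x_1,\dots,x_n\in\mathbb R^d$, chosen before the labels, such that $\ell$ fits with probability at least $\frac12$.

Clearly $N(\tilde\phi_k)\le N(\phi_k)\le N(\psi_k)$. Deleting examples preserves a fit, so an upper bound only has to exclude one value of $n$.

In upper bounds we may assume that the inputs are nonzero. Since the conditions (1) are open, we may also assume that $W$ is *tie-free*, meaning that the scores on each input are distinct. We fix one such $W$ for every labeling that can be fit.

**Averaging.** Let $\omega$ be auxiliary randomness, independent of the labels. Suppose that for every labeling that can be fit, an event $\mathcal E$ has probability at least $\theta$ over $\omega$. By Fubini's theorem, some fixed $\omega$ satisfies
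$$\Pr(\text{fit})\le\Pr(\mathcal E\mid\omega)/\theta .\tag{2}$$

### 2.2 Relation to Earlier Capacity Bounds

For $k=1$ and large $d$, Cover's theorem applied to two of the classes gives $N\le(1+o(1))md$. The bound on linear regions of maxout networks [6] gives the same constant. The classical neighborliness of the moment curve gives about $md/2$ from below. We show that the latter is the truth for many classes, and that it remains so with $o(m)$ guesses.

Combinatorial dimensions of multiclass linear predictors are studied in [7], and their storage capacity on random inputs in statistical physics [8]. Our upper bounds hold for all inputs.

The endpoint $k=m-1$ has a geometric meaning. If the inputs include a constant feature, then $\phi_{m-1}$ fits exactly when the convex hulls of the classes have no common point, that is, when the labeling is not a Tverberg partition. Soberón [9] uses this condition to design multiclass SVMs. Random Tverberg partitions are studied in [10, 11, 12], and parts of size $O(d\log 2d)$ are obtained in [13]. These works do not treat the top-$k$ losses for general $k$.

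## 3 Counting Framework

### 3.1 Sign Patterns with Few Positive Entries

We start from the bound of Clarkson and Shor [14]. We include a proof, using Seidel's argument [15], because we need the dependence on the dimension.

**Lemma 1.** *Consider at most $M$ linear forms $g_t$ on $\mathbb R^p$, and let $M,h\ge p$. At most $(36\sqrt{Mh}/p)^p$ of the sets $\{t:g_t(w)>0\}$, $w\in\mathbb R^p$, have size at most $h$. In particular, there are at most $(36M/p)^p$ such sets in total.*

*Proof.* By padding with zero forms and by monotonicity, assume that there are exactly $M$ forms and that $h\le M$. Pick a witness $w$ for each set, scaled so that all positive values exceed $2$. Perturb the forms slightly so that the hyperplanes $g_t=1$ are in general position. The witnesses then lie in distinct cells.

Every cell has a vertex, and every vertex touches $2^p$ cells. The required number is thus at most $2^pV$, where $V$ counts the vertices that violate at most $h$ of the constraints $g_t\le1$.

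Let $p'=\lfloor p/2\rfloor$. A polyhedron defined by $s$ of these constraints has at most $2\binom s{p'}$ vertices. Indeed, fix a generic height function. Each vertex has $\lceil p/2\rceil$ edges that all ascend or all descend. It is therefore the lowest or highest point of a face determined by $p'$ constraints.

Keep each constraint independently with probability $\pi=p/(2h)\le\frac12$. A vertex counted by $V$ is a vertex of the resulting polyhedron with probability at least $\pi^p(1-\pi)^h\ge\pi^pe^{-p}$. Hence
$$V\pi^pe^{-p}\le2\binom M{p'}\pi^{p'}\le 2\frac{(p/2)^{p'}}{p'!}\Big(\frac Mh\Big)^{p'}\le2e^{p/2}\Big(\frac Mh\Big)^{p/2}.$$
It follows that $2^pV\le2(4e^{3/2}\sqrt{Mh}/p)^p\le(36\sqrt{Mh}/p)^p$. ∎

### 3.2 The Number of Multiclass Predictions

Half of all comparisons between classes are positive, so a direct application of Lemma 1 gains nothing. We instead compare every class with a high-scoring reference class. The reference is taken from a small pool, which makes it cheap to describe.

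**Proposition 2.** *Let $r\ge3$, $j\in[r]$ and $\nu\ge1$, and fix at most $\nu rd$ inputs. Let $\mathcal H$ be the set of maps that send each input to the set of its $j$ best classes under a tie-free $W\in\mathbb R^{d\times r}$. Then*
$$\ln|\mathcal H|\le rd\Big(\tfrac12\ln r+3\ln(\nu j\ln r)+C\Big).$$

*Proof.* Let $L=\lceil r/\ln r\rceil$ and $\lambda=j\ln r$. If $j>L$, then $\lambda>r$. In that case Lemma 1, applied to all comparisons, gives the sufficient bound $|\mathcal H|\le(36\nu r^2)^{rd}$. So let $j\le L$.

Fix $W$. For a pool $A\subseteq[r]$ of size $L$, let $a(i)$ be the $j$-th best class of $A$ on $x_i$. Let $Z_i\ge j$ be its rank among all classes, and let $B_i$ be the set of $Z_i-1$ classes that beat it. For a uniformly random pool,
$$\mathbb E\,Z_i(Z_i+1)=j(j+1)\frac{(r+1)(r+2)}{(L+1)(L+2)}\le2\lambda^2 .$$
Hence some pool satisfies $\sum_iZ_i^2\le h:=2\lambda^2\nu rd$. We describe the predictions of $W$ in three steps, counting each step by Lemma 1.

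1. Specify $A$ and all comparisons within $A$. These involve only $Ld$ parameters, so there are at most $2^r(36\nu r^2)^{Ld}$ choices. They determine every $a(i)$.
2. Specify the sets $B_i$. Among the at most $\nu r^2d$ forms $\langle w_y-w_{a(i)},x_i\rangle$, at most $h$ are positive. This gives at most $(51\nu\lambda\sqrt r)^{rd}$ choices.
3. Specify all comparisons within each $B_i$. There are at most $h$ of them, giving at most $(72\nu\lambda^2)^{rd}$ choices.

These data order the best $Z_i\ge j$ classes on every input. Since $L\le\min\{r,2r/\ln r\}$, the first count has logarithm at most $rd(\ln\nu+C)$. Multiplying the three counts proves the claim. ∎

## 4 Capacity with Few Guesses

If $k$ is small compared to $m$, a label in the top $k$ usually wins within a small random set of classes. This allows us to apply Proposition 2 with $j=1$.

**Theorem 1.** *For every $\varepsilon\in(0,\frac12)$ there is $\Lambda$ such that, if $m\ge\Lambda k$ and $d\ge\Lambda\ln m$, then*
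$$(\tfrac12-\varepsilon)md\le N(\tilde\phi_k)\le N(\phi_k)\le N(\psi_k)\le(\tfrac12+\varepsilon)md .$$
*The lower bound needs only the condition on $d$, and the upper bound only the condition on $k$.*

*Proof.* For the lower bound, take $n=\lceil(\frac12-\varepsilon)md\rceil$ and $x_i=(1,i,\dots,i^{d-1})$. By Chernoff's bound, all classes have at most $(d-1)/2$ members with probability at least $1-me^{-c\varepsilon^2d}\ge\frac12$. The polynomials
$$f_y(t)=-\prod_{i:\,y_i=y}(t-i)^2$$
then define linear scores. On each input, the true class scores $0$ and every other class scores at most $-1$.

For the upper bound, take any $n=\lceil(\frac12+\varepsilon)md\rceil$ inputs. Let $r$ be large in terms of $\varepsilon$, and let $\Lambda\ge8r/\varepsilon$. Put $\mu=nr/m$, so that $(\frac12+\varepsilon)rd\le\mu\le rd$. Draw a uniform $r$-subset $T\subseteq[m]$ and let $I=\{i:y_i\in T\}$.

If $W$ fits, at most $k-1$ classes beat each true label. The expected number of $i\in I$ whose label is beaten within $T$ is thus at most $nk(r/m)^2\le\varepsilon\mu/8$. Let $\mathcal E$ be the event that some tie-free linear classifier with classes $T$ makes at most $\varepsilon\mu/4$ top-1 errors on $I$. Markov's inequality and (2) give a fixed $T$ with $\Pr(\text{fit})\le2\Pr(\mathcal E)$.

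By Chebyshev's inequality, $(1-\varepsilon/4)\mu\le|I|\le2\mu$ with probability at least $7/8$. Condition on such an $I$. Its labels are independent and uniform in $T$. The event $\mathcal E$ requires at least
$$(1-\varepsilon/2)\mu\ge(1+\varepsilon)rd/2$$
correct predictions. Proposition 2 with $\nu=2$ and a union bound give
$$\Pr(\mathcal E\mid I)\le \exp\Big(rd\big(\tfrac12\ln r+3\ln\ln r+C\big)\Big)\cdot2^{2rd}\,r^{-(1+\varepsilon)rd/2}.$$
For large $r$, this is at most $1/16$ for every $d\ge1$. Therefore $\Pr(\text{fit})\le3/8$. ∎

The lower bound realizes half of all $m^n$ labelings. The constant $\frac12$ in Proposition 2 is therefore optimal as well.

## 5 Capacity with Many Guesses

### 5.1 Inputs That Store Many Labels

For large $\rho$, we arrange the inputs in groups. Each group is large but still misses $q$ labels, which can be placed at the bottom of the ranking for the whole group.

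**Lemma 2.** *For every $\varepsilon>0$, if $\rho\ge\rho_0(\varepsilon)$ and $d\ge d_0(m,\varepsilon)$, then*
$$N(\phi_k)\ge(1-\varepsilon)md\ln\rho,\qquad N(\psi_k)\ge(\tfrac12-\varepsilon)md\,\rho\ln\rho .$$

*Proof.* Fix a small $\delta>0$. Split the features into two blocks of sizes $d_1=d-d_2$ and $d_2=\lfloor\delta d\rfloor$. We use $B\le\rho d$ groups, each with $g=\lfloor(1-\delta)m\ln\rho\rfloor$ inputs. The first block depends only on the group. The second block of $x_i$ is $(1,i,\dots,i^{d_2-1})$.

For large $\rho$, the number of labels absent from a group has mean $m(1-1/m)^g\ge q\rho^{\delta/2}$. Call a group *bad* if fewer than $q$ labels are absent. The absence indicators are negatively associated, so Chernoff's bound applies [16]. A group is thus bad with probability at most $\beta=\exp(-q\rho^{\delta/2}/8)$.

The expected number of inputs in bad groups is at most $d\,q\rho^2\beta\ln\rho$. Since $q\rho^2\beta\ln\rho\to0$ as $\rho\to\infty$, uniformly in $q\ge1$, there are at most $d_2$ such inputs with probability at least $3/4$.

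It then suffices to make the first block satisfy (1) on the good groups and give zero scores on the bad ones. Indeed, the second block can interpolate the scores $e_{y_i}$ on any $d_2$ inputs, and adding a small multiple of it preserves strict inequalities. For each good group $b$, choose a uniformly random set $Q_b$ of $q$ absent labels.

For $\phi_k$, let $B=d_1$ and give group $b$ the first block $e_b$. On a good group, assign score $0$ to $Q_b$ and score $1$ to the other classes. On a bad group, assign zero scores. On good groups $u_y=1>k/(k+1)=\tau(u)$.

For $\psi_k$, let $B=\lfloor(1-\delta)\rho d_1/2\rfloor$ and give group $b$ the first block $(1,b,\dots,b^{d_1-1})$. Use the scores
$$f_y(t)=\prod_{b:\ b\text{ bad or }y\in Q_b}(t-b)^2 .$$
Each group contributes a factor independently, with probability at most $\beta+1/\rho\le(1+\delta)/\rho$. The expected degree is at most $(1-\delta^2)d_1$. Hence all $m$ degrees are below $d_1$ with probability tending to one as $d\to\infty$. On a good group, exactly the classes in $Q_b$ score zero and the others score at least one. On a bad group, all scores vanish.

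In both cases $N\ge Bg$, and a small enough $\delta$ gives the claim. ∎

### 5.2 The Nonconvex Loss

**Theorem 2.** *For every $\varepsilon\in(0,\frac12)$, if $\rho\ge\rho_0(\varepsilon)$ and $d\ge d_0(m,\varepsilon)$, then*
$$(\tfrac12-\varepsilon)md\,\rho\ln\rho\le N(\psi_k)\le(\tfrac12+\varepsilon)md\,\rho\ln\rho .$$
*The upper bound holds for every $d$.*

*Proof.* The lower bound is Lemma 2. For the upper bound, take any $n=\lceil(\frac12+\varepsilon)md\rho\ln\rho\rceil$ inputs. Choose $\delta\in(0,\frac14)$ so that
$$\kappa:=1-\delta-2\delta\ln(e/\delta)\quad\text{satisfies}\quad\kappa(1-\delta)(\tfrac12+\varepsilon)>\tfrac12 .\tag{3}$$
All $o(\cdot)$ terms refer to $\rho\to\infty$ and are uniform in $m$ and $d$. Put
$$r=\min\{m,\lceil\rho\ln^2\rho\rceil\},\qquad j=\lceil(1-\delta)r/\rho\rceil,\qquad\mu=nj/m .$$
Then $\ln r=(1+o(1))\ln\rho$ and $j\le r/\rho\le\ln^2\rho+1$. Moreover,
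$$(1-\delta)(\tfrac12+\varepsilon)\,rd\ln\rho\le\mu\le2rd\ln\rho .$$

**Restriction to $r$ classes.** Draw a uniform $r$-subset $T\subseteq[m]$ and let $I=\{i:y_i\in T\}$. A *hit* is an index $i\in I$ whose label is among the $j$ worst classes of $T$.

Suppose $W$ fits. If $r=m$, then $j\le q$ and there are no hits. Otherwise, given $y_i\in T$, the number of members of $T$ among the $q$ worst classes on $x_i$ is hypergeometric with mean at least $(r-1)/\rho$. A hit requires this number to be below $j$. By Chernoff's bound, that has probability at most $\exp(-c\delta^2\ln^2\rho)=o(1/\rho)$.

The expected number of hits is therefore $o(\mu)$. By Markov's inequality and (2), it suffices to prove the following for a fixed $T$: with probability $1-o(1)$, every tie-free classifier has more than $\delta\mu$ hits.

With probability $1-o(1)$, we have $(1-\delta)\mu\le|I|j/r\le2\mu$. Condition on such an $I$. Let $\mathcal H$ consist of the maps that send each $i\in I$ to its $j$ worst classes in $T$ under some tie-free classifier. For a fixed map, hits occur independently with probability $j/r$. Since $|I|=O(rd\rho\ln\rho)$, Proposition 2 applied to $-W$ gives
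$$\ln|\mathcal H|\le4rd\ln\rho\le16\mu .$$

**Approximation.** Choose $\eta>0$ with $(2e\eta/\delta)^\delta\le e^{-17}$. Sample $\lceil9rd\ln\rho/\eta\rceil$ indices independently and uniformly from $I$. Since $|\mathcal H|^2e^{-9rd\ln\rho}<1$, some sample distinguishes every two maps that differ on more than $\eta|I|$ indices.

Choose one representative for each restriction to this sample. Every $f\in\mathcal H$ then differs from its representative $\hat f$ on at most $\eta|I|$ indices. Proposition 2, now with $\nu=O(\ln\rho/\eta)$, bounds the number of representatives by $\exp((\frac12+o(1))rd\ln\rho)$.

If $f$ has at most $\delta\mu$ hits, one of two events occurs.

1. The representative $\hat f$ has at most $2\delta\mu$ hits. For a fixed representative, this has probability at most $e^{-(1-\delta)\mu}(e/\delta)^{2\delta\mu}=e^{-\kappa\mu}$. By (3), the union over all representatives has probability $o(1)$.
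2. The representative has at least $\delta\mu$ hits among the indices where it differs from $f$. The mean of this count is at most $2\eta\mu$, so the probability is at most $(2e\eta/\delta)^{\delta\mu}\le e^{-17\mu}$. The union over $\mathcal H$ has probability at most $e^{-\mu}=o(1)$. ∎

### 5.3 The Top-$k$ Hinge Loss

Counting rankings cannot give the right bound for $\phi_k$, since that argument also applies to $\psi_k$. We instead use the average in (1) to extract only $O(\ln(e\rho))$ halfspaces from $W$. Together they name a wrong label for a constant fraction of the inputs.

The first lemma replaces $\tau$ by a random linear function. It relies on Feige's inequality [17]: independent nonnegative variables $X_a$ with means at most one satisfy
$$\Pr\Big(\sum_a X_a<\mathbb E\sum_a X_a+1\Big)\ge\tfrac1{13}.$$

For a *panel* $T=(t_1,\dots,t_r)\in[m]^r$, write $\bar u_T=\frac1r\sum_au_{t_a}$.

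**Lemma 3.** *There is a distribution on panels of a fixed length $2\le r\le6\rho$ such that $\Pr(t_1=\dots=t_r)\le3^{-5}$, and $\Pr(\bar u_T\le\tau(u))\ge\frac1{13}$ for every $u$ with distinct coordinates.*

*Proof.* If $q=1$, take $T=(1,\dots,m)$. Otherwise $m\ge3$, and we draw $r=\lceil5\rho\rceil\ge6$ independent uniform labels. The first claim is immediate. For the second, let $v=u_{[k+1]}<\tau(u)$ and
$$X_a=[u_{t_a}-v]_+/(\tau(u)-v).$$
Then $\mathbb EX_a=(k+1)/m\le1-1/(2\rho)$, so $\mathbb E\sum_a X_a\le r-1$. With probability at least $\frac1{13}$ we have $\sum_a X_a<r$, which implies $\bar u_T<\tau(u)$. ∎

The next lemma isolates a negative coordinate by random rescaling. This is the idea of precision sampling [18].

**Lemma 4.** *Let $z\in\mathbb R^r$ be nonzero with $\sum_az_a=0$. Let $\zeta_a=z_a/E_a$, where the $E_a$ are independent standard exponential variables. With probability at least $1/320$, some $a$ satisfies $\zeta_a<0$ and $\zeta_a^2\ge100\sum_{b\ne a}\zeta_b^2$.*

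*Proof.* Normalize $\|z\|_1=1$. We have $\Pr(|\zeta_a|\ge40)\ge|z_a|/80$. The exponential density is at most one, so
$$\Pr\Big(\sum_{b\ne a}\zeta_b^2>16\Big)\le\sum_b\mathbb E\min\Big\{1,\frac{\zeta_b^2}{16}\Big\}\le\sum_b\int_0^\infty\min\Big\{1,\frac{z_b^2}{16t^2}\Big\}\,dt=\frac12 .$$
By independence, the event $\{|\zeta_a|\ge40,\ \sum_{b\ne a}\zeta_b^2\le16\}$ has probability at least $|z_a|/160$. These events are disjoint, and the negative coordinates of $z$ have total absolute value $\frac12$. ∎

We call a set $\{i:\langle v,x_i\rangle>0\}$ a *halfspace*. The following estimate is a standard double sampling argument [19].

**Lemma 5.** *Fix $\hat H,J\subseteq[n]$, $\theta\in(0,1)$ and $d\le s\le n$. Let $S$ contain each element of $J$ independently with probability $s/n$. The probability that some halfspace $H$ satisfies*
$$|H\triangle\hat H|\le\theta n/8\quad\text{and}\quad|(H\triangle\hat H)\cap S|\ge\theta s$$
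*is at most $4(144s/d)^de^{-\theta s/8}$.*

*Proof.* Let $S'$ be an independent copy of $S$. Given such an $H$, Markov's inequality yields $|(H\triangle\hat H)\cap S'|\le\theta s/4$ with probability at least $\frac12$.

The set $U=S\cup S'$ has more than $4s$ elements with probability at most $e^{-2s/3}$. Otherwise, Lemma 1 leaves at most $(144s/d)^d$ possibilities for $F=(H\triangle\hat H)\cap U$. Given $U$, its elements belong to $S'$ independently with probability at least $\frac12$. If $|F|\ge\theta s$, Hoeffding's inequality bounds the probability of $|F\cap S'|\le\theta s/4$ by $e^{-\theta s/8}$. Summing these bounds and multiplying by two proves the claim. ∎

**Theorem 3.** *For all $m$, $k$ and $d$, we have $N(\phi_k)\le C\,md\ln(e\rho)$.*

*Proof.* Take $r$ from Lemma 3. Let $K=\lceil C_1\ln r\rceil$, $s=\lceil C_2d\ln r\rceil$ and $n=ms$. We choose first $C_1$ and then $C_2$ sufficiently large. Fix any $n$ inputs.

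**Encoding.** We use a random sign sketch, in the manner of [20]. Draw independently panels $T,T_1,\dots,T_K$, exponential variables $E_1,\dots,E_r$, and uniform signs $\sigma_{la}$ for $l\in[K]$, $a\in[r]$.

Suppose $W$ fits. For $u=W^\top x_i$, put $\zeta_a=(u_{t_a}-\bar u_T)/E_a$. Define a string $\xi_i\in\{0,1\}^{2K}$ by
$$\xi_{i,l}=\mathbb 1\Big[\sum_a\sigma_{la}\zeta_a>0\Big],\qquad \xi_{i,K+l}=\mathbb 1[\bar u_{T_l}<\bar u_T],\qquad l\in[K].$$
As a function of $i$, each bit is the indicator of a halfspace. Give position $a$ of the panel the codeword $\gamma_a$, where $\gamma_{a,l}=\mathbb 1[\sigma_{la}=-1]$ and $\gamma_{a,K+l}=0$.

Let $\Delta$ denote Hamming distance. Given $T$ and the exponential variables, $\Delta(\xi_i,\gamma_a)$ is a sum of $2K$ independent indicators. It exceeds its mean by $0.006K$ with probability at most $e^{-cK}$, and likewise for deviations below the mean. We estimate this conditional mean in two situations.

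*Some codeword is often close.* Let $F(t)=\Pr(\bar u_{T_1}<t)$. Since $T$ and $T_1$ have the same law, $\Pr(F(\bar u_T)\le\frac1{30})\ge\frac1{30}$. With probability at least $\frac1{30}-3^{-5}>\frac1{40}$, this event holds and the panel is nonconstant. Lemma 4 then supplies a dominant negative coordinate $\zeta_a$ with probability at least $\frac1{320}$.

In that case, Chebyshev's inequality shows that each of the first $K$ bits differs from $\gamma_a$ with probability at most $\frac1{100}$. The mean distance is at most $(\frac1{100}+\frac1{30})K<0.044K$. Thus, for an absolute constant $c_1>0$,
$$\Pr\big(\exists a:\ \Delta(\xi_i,\gamma_a)\le0.05K\big)\ge2c_1 .\tag{4}$$

*Codewords of the true label are far.* Suppose $t_a=y_i$. If $\bar u_T>\tau(u)$, Lemma 3 shows that each of the last $K$ bits equals one with probability at least $\frac1{13}$.

If $\bar u_T\le\tau(u)$, then $\zeta_a>0$ by (1). Given the other signs, at most one of the two values of $\sigma_{la}$ then produces $\xi_{i,l}=\gamma_{a,l}$. In both cases the mean distance is at least $K/13>0.076K$. The expected number of positions with $t_a=y_i$ is $r/m$, so
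$$\Pr\big(\exists a:\ t_a=y_i,\ \Delta(\xi_i,\gamma_a)<0.07K\big)\le\frac rm\,e^{-cK}.\tag{5}$$

Let $\mathcal E$ be the event that there exist $2K$ halfspaces whose strings $\xi_i$ have these two properties:

- **(a)** The event in (4) holds for at least $c_1n$ indices.
- **(b)** The event in (5) holds for at most $c_1s/8$ indices.

By (4), our strings satisfy (a) with probability at least $c_1$. By (5) and Markov's inequality, they violate (b) with probability at most $8re^{-cK}/c_1\le c_1/2$, once $C_1$ is large. By (2), we can fix the panel and the codewords so that
$$\Pr(\text{fit})\le(2/c_1)\Pr(\mathcal E).$$

**Counting.** Put $\theta=c_1/1600$ and $\eta=\theta/8$. Haussler's theorem [21] states that a set system on $[n]$ of VC dimension at most $d$ has a cover of radius $\eta n$, in symmetric difference, with at most $e(d+1)(2e/\eta)^d$ members. Replace each of the $2K$ halfspaces by a nearest member of such a cover. There are at most $e^{CdK}$ resulting tuples.

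Fix a tuple, with strings $\hat\xi_i$. Let $J$ be the set of indices for which some codeword is within $0.06K$ of $\hat\xi_i$, and choose such a position $a(i)$ for each $i\in J$. Neither choice depends on the labels. Hence
$$S=\{i\in J:y_i=t_{a(i)}\}$$
contains each element of $J$ independently with probability $1/m=s/n$.

Suppose the tuple approximates a witness for $\mathcal E$. Then $\sum_i\Delta(\xi_i,\hat\xi_i)\le2K\eta n$, so at most $200\eta n$ strings move by more than $0.01K$. Property (a) gives $|J|\ge c_1n/2$, and we need only consider tuples with this property. For each of them, $|S|\ge c_1s/4$ except with probability $e^{-c_1s/16}$.

When $|S|\ge c_1s/4$, property (b) shows that at least $c_1s/8$ indices in $S$ satisfy $\Delta(\xi_i,\hat\xi_i)\ge0.01K$. Some halfspace therefore differs from its approximation on at least $\theta s$ elements of $S$, but on at most $\theta n/8$ indices overall. Lemma 5 and a union bound yield
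$$\Pr(\mathcal E)\le e^{CdK}\Big(e^{-c_1s/16}+8K(144s/d)^de^{-\theta s/8}\Big).$$
For large $C_2$, this is below $c_1/4$ for all $d\ge1$ and $r\ge2$. Thus $\Pr(\text{fit})<\frac12$. Since $r\le6\rho$, the claim follows. ∎

### 5.4 Comparison of the Three Losses

**Theorem 4.** *For all $1\le k<m$ and $d\ge d_0(m)$,*
$$N(\tilde\phi_k)=\Theta(md),\qquad N(\phi_k)=\Theta\big(md\ln(e\rho)\big),\qquad N(\psi_k)=\Theta\big(md\,\rho\ln(e\rho)\big),$$
*with absolute implied constants. The upper bounds hold for every $d$.*

*Proof.* Fix $\rho_0$ for $\varepsilon=\frac14$ in Lemma 2 and Theorem 2. The lower bound $md/4$ from Theorem 1 holds for every $k$. Together with Lemma 2, it gives all three lower bounds.

Theorem 3 is the upper bound for $\phi_k$. For $\psi_k$, Theorem 2 covers $\rho\ge\rho_0$. If $\rho<\rho_0\le m$, increase $k$ until $q=\lfloor m/\rho_0\rfloor$. This cannot decrease the capacity and moves $\rho$ into $[\rho_0,2\rho_0]$, where Theorem 2 applies.

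If $m<\rho_0$ and $n\ge d$, Lemma 1 gives $\Pr(\text{fit})\le(36nm/d)^{md}e^{-n/m}$, and hence $N(\psi_k)=O(d)$. Finally, $N(\tilde\phi_k)=N(\psi_1)$ by (1). ∎

By Proposition 1, every symmetric convex upper bound on the top-$k$ error, with ties counted as errors, loses a factor $\Omega(\rho)$ in capacity. The top-$k$ hinge loss attains this order.

## 6 Conclusion

With $o(m)$ guesses, a linear classifier on the best inputs fits asymptotically half a random label per weight, whichever of the three losses is used. The losses have capacities of different orders only when the list contains almost every class. Our results leave open the leading constants when $k/m$ tends to a limit in $(0,1)$, and the leading constant for $\phi_k$ when $k/m\to1$. The error term in Proposition 2 decays slowly, so sharper bounds at practical values of $m$ would also be useful.
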